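# Tower-type bounds for the stability criterion of multi-timescale stochastic approximation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criterion of Lakshminarayanan and Bhatnagar (2017), and its extension to $N$ timescales, shows that stochastic approximation iterates are bounded but gives no bound. We show that any such bound must be of tower type. Suppose that the drifts are Lipschitz and within bounded distance of their scaling limits, and that each limiting ODE reaches relative accuracy $\varepsilon$ in time $T\varepsilon^{-6}$. For polynomial step sizes with exponents in $(1/2,1)$ and large $T$, the worst-case size of the iterates is a tower of exactly $N+1$ exponentials in a power of $T$. For step sizes in constant ratio, the ratio that guarantees stability is the reciprocal of a tower of exactly $N$ exponentials. The lower bounds come from an explicit noiseless scheme with rational drifts in dimension $3N+1$. The upper bounds allow martingale noise.

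*Keywords:* Multi-timescale stochastic approximation; Stability of iterates; Limiting ODE; Timescale separation; Lower bounds

## 1. Introduction

A stochastic computation with nested loops is often run as one loop in which the inner variables take larger steps than the outer ones. Actor-critic algorithms have two such levels, and their constrained and hierarchical variants have more. With $N$ levels the scheme reads

$$z^i_{n+1}=z^i_n+a_i(n)\,[h^i(z_n)+M^i_{n+1}],\qquad i=1,\dots,N. \tag{1}$$

Here $z=(z^1,\dots,z^N)$ with $z^i\in\mathbf R^{d_i}$, the $M^i$ are noise terms, and the step sizes $a_i(n)\in(0,1]$ are deterministic. Block $1$ is the *fastest* and block $N$ the *slowest*. A standard choice is

$$a_i(n)=(n+1)^{-\alpha_i},\qquad \tfrac12<\alpha_1<\dots<\alpha_N<1. \tag{2}$$

Convergence proofs for (1) need the iterates to be bounded. For $N=2$, Lakshminarayanan and Bhatnagar (2017) derived boundedness from the stability of two limiting ordinary differential equations (ODEs), one for each timescale. This generalized the criterion of Borkar and Meyn (2000). They remarked that more timescales could be treated in the same way, and Deb and Bhatnagar (2021) carried this out.

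The attraction of the criterion is that the ODEs are checked one at a time. We ask whether it has a usable quantitative form. If every limiting ODE converges at a polynomial rate, how large can the iterates become, and how far apart must the step sizes be?

Let $T$ be the time constant of the ODEs (see Section 3). Already for two timescales, the iterates can become triply exponentially large in a power of $T$, and a doubly exponential separation of the step sizes can be necessary. Each further timescale adds exactly one exponential.

Section 2 describes the ideas, and Section 3 gives the assumptions and the relation to earlier work. Section 4 studies the ODE from which our example is built. Sections 5.1 and 5.2 prove the upper and lower bounds (Theorems 4 and 7). Section 6 applies the example to projected schemes, and Section 7 concludes.

## 2. Overview of the argument

**Upper bounds:** Suppose that block $i$ must be within $\varepsilon_i$ of its equilibrium, relative to the size of the iterates. Its ODE needs a time $\tau_i$, polynomial in $1/\varepsilon_i$, to get there. Over that time, Gronwall's inequality allows errors to grow by a factor $e^{O(\tau_i)}$. So block $i-1$ is required to have accuracy $\varepsilon_{i-1}=e^{-O(\tau_i)}$. Repeating this from the slowest block to the fastest gives a tower.

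**Lower bounds:** We show that an exponential really is lost at every level. The slowest limiting ODE is homogeneous, so its stability is automatically exponential. The faster ODEs contain frozen inputs, and for them this is no longer true.

We construct an ODE in $\mathbf R^3$ that converges polynomially, but in which an input of size $\delta$ keeps the squared distance from equilibrium at least of order $1/\log(1/\delta)$. A planar coordinate $\zeta$ rotates slowly and modulates the growth rate of a scalar $u$. This rate is negative on average, so $u$ dies out when there is no input. The rate is positive on part of each turn, and there an exponentially small input produces a burst of $u$ that pushes $\zeta$ outwards.

We chain $N$ copies of this ODE. The last copy makes a slow coordinate $w$ grow. The growth of $w$ moves the equilibrium of the first copy, and the resulting lag is the input that sustains the chain.

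The sensitivity of a slow passage through an instability to exponentially small perturbations is classical (Baer, Erneux, & Rinzel, 1989; Berglund & Gentz, 2006). Related effects in control theory are peaking in cascades (Sussmann & Kokotović, 1991) and destabilization by small inputs (Teel & Hespanha, 2004).

## 3. Assumptions and contributions

We write $|\cdot|$ for the Euclidean norm, $\|z\|=\max_i|z^i|$ and $z^{>i}=(z^{i+1},\dots,z^N)$, with $z^{\ge i}$ defined likewise. Let $\exp_0x=x$ and $\exp_{k+1}x=e^{\exp_kx}$. We use the elementary inequality

$$(\exp_kx)^C\le\exp_k(Cx),\qquad k,x,C\ge1. \tag{3}$$

Our assumptions involve constants $L,T,\nu\ge1$.

**Q1** Each $h^i$ is $L$-Lipschitz, the limit $h^i_\infty(z)=\lim_{c\to\infty}h^i(cz)/c$ exists, and $|h^i-h^i_\infty|\le L$.

**Q2** Each $M^i$ is a martingale difference sequence for a filtration $\{\mathcal F_n\}$ to which $z_n$ is adapted, and $\mathbf E[|M^i_{n+1}|^2\mid\mathcal F_n]\le L^2(1+\|z_n\|^2)$.

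**Q3** Let $\Pi_0$ be the identity. For $i=1,\dots,N$ in turn, the $i$th *limiting ODE*
$$\dot z^i=h^i_\infty(\Pi_{i-1}z),\qquad z^{>i}\text{ frozen},$$
has a unique globally asymptotically stable equilibrium $\lambda_i(z^{>i})$. The point $\Pi_iz$ is obtained by replacing $z^i$ with $\lambda_i(z^{>i})$ and then applying $\Pi_{i-1}$. Each $\Pi_i$ is $L$-Lipschitz.

**Q4** For every $i$ and $\varepsilon\in(0,1]$, the solutions of the $i$th limiting ODE satisfy
$$|z^i(t)-\lambda_i(z^{>i})|\le\varepsilon\|z^{\ge i}(0)\|\qquad\text{for all }t\ge T\varepsilon^{-\nu}.$$

Thus $\Pi_i$ puts the $i$ fastest blocks at equilibrium, and $\Pi_iz$ depends only on $z^{>i}$. Since $h_\infty(0)=0$, we have $\Pi_i0=0$ and $\Pi_N\equiv0$. For $N=2$, Q1–Q3 and (2) imply conditions A1–A5 of Lakshminarayanan and Bhatnagar (2017). Assumption Q4 quantifies the settling time in their Lemma 2.

Fix $N\ge2$ and $\nu\ge6$, and fix $L$ larger than an absolute constant. For large $T$ we prove the following bounds on the worst case over Q1–Q4.

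| Quantity | Lower bound | Upper bound |
|---|---|---|
| $\sup_n\lVert z_n\rVert$ under (2), starting in the unit ball, at a fixed confidence level | $\exp_{N+1}(cT^{1/4})$ | $\exp_{N+1}(CT)$ |
| Constant ratio $a_i/a_{i+1}$ needed for stability, when $\sum a_1(n)=\infty$ and $\sum a_1(n)^2<\infty$ | $\exp_N(cT^{1/4})$ | $\exp_N(CT)$ |

The closest earlier results are the stability theorems cited in Section 1 and the two timescale theorem for Markov noise of Mahadevan, Chen, Liu, and Zhang (2026). These are qualitative. Finite-time bounds are known under stronger hypotheses such as strong monotonicity (Doan, 2023). The lower bounds of Han, Li, and Zhang (2024) and Sarkar and Aggarwal (2026a, 2026b) concern the exponent of a polynomial convergence rate. Divergence for a badly chosen constant ratio is known even for linear schemes (Haque, Khodadadian, & Maguluri, 2024). We know of no earlier tower-type lower bound for (1).

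Our upper bound uses the rescaling technique of Borkar and Meyn (2000). As in Lakshminarayanan and Bhatnagar (2017) and Mahadevan et al. (2026), the scale is a running maximum. All proofs below are self-contained.

## 4. Results on an ODE with a small external input

Fix $K=10^{12}$, $\beta=10^{-16}$ and $c_0=10^{-4}$. These constants are not optimized.

**D1** For $x=(\zeta,u)\in\mathbf C\times\mathbf R\cong\mathbf R^3$ and $w\in\mathbf R$, let $R=|\zeta|^2$, $\varphi=\arg\zeta$, $D=w^2+R+u^2$, and
$$r=\frac RD,\qquad v=\frac{u^2}D,\qquad m=\frac{2\,\mathrm{Re}(\zeta^2)-R}{D}=r(2\cos2\varphi-1).$$

**D2** Let $\mathbf e=(0,1)\in\mathbf C\times\mathbf R$, and define
$$F(x,w)=\Big(r^2\big[\sqrt{-1}+\beta(Kv-r)\big]\zeta,\ \ (m-v)u\Big),\qquad F(0,0)=0.$$

The map $F$ is rational, homogeneous of degree one and smooth away from the origin. Hence it is globally Lipschitz. Note that $r+v\le1$ and $-3r\le m\le r$.

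The first lemma gives polynomial convergence when there is no input.

**Lemma 1.** *There is an absolute constant $C_1$ such that, for every fixed $w$, the solutions of $\dot x=F(x,w)$ satisfy*
$$|x(t)|\le2|x(0)|,\qquad |x(t)|\le C_1(1+t)^{-1/6}\max(|x(0)|,|w|).$$

**Proof.** By continuous dependence on initial conditions, we may assume $\zeta(0)\ne0$ and $u(0)\neq0$. Both coordinates then stay nonzero, and
$$\dot\varphi=r^2,\qquad \dot R=2\beta r^2(Kv-r)R,\qquad \tfrac{d}{dt}u^2=2(m-v)u^2 .$$

*Step 1: a decreasing function.* Put $\rho=R/(w^2+R)$, so that $r=\rho(1-v)$, and let
$$\ell=\log\frac{u^2}R+\frac{2(1-\sin2\varphi)}\rho .$$
Since $1/\rho=1+w^2/R$, we have $\frac d{dt}(1/\rho)\le2\beta r^3/\rho\le2\beta r^2$. Therefore
$$\begin{aligned}\dot\ell&\le 2(m-v)+2\beta r^3-4r(1-v)\cos2\varphi+8\beta r^2\\&\le-2(r+v)+4rv+10\beta r\ \le\ -\tfrac12(r+v),\end{aligned}\tag{4}$$
where we used $4rv\le(r+v)^2\le r+v$.

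*Step 2: $R$ never doubles.* Otherwise there is a time interval on which $R$ goes from some $R_*$ to $2R_*$ while staying between these values. On this interval $\rho\in[\rho_*,2\rho_*]$, where $\rho_*=R_*/(w^2+R_*)$. Hence $r\le2\rho_*$ and $r\le R/u^2\le e^{4/\rho_*-\ell}$.

Moreover, $\dot R>0$ requires $u^2/R>1/K$, and so $\ell>-\log K$. By (4), $v\le-2\dot\ell$. Integrating $\dot R/R\le2\beta Kr^2v$ over the times at which $\dot R>0$ gives
$$\log2\le4\beta K\int_{-\log K}^\infty\min\big(4\rho_*^2,\,e^{8/\rho_*-2\ell}\big)\,d\ell\le4\beta K(4\log K+17)<0.1,$$
which is false.

Since $u^2$ decreases whenever $u^2>R$, we also get $u(t)^2\le\max(u(0)^2,2R(0))$. This proves the first bound.

*Step 3: the rate.* By homogeneity, assume $\max(|x(0)|,|w|)=1$. Then $D\le5$ at all times. Let $\sigma\in(0,1)$.

If $R(0)>\sigma$, then $\ell(0)\le\log(1/\sigma)+8/\sigma$, and $\dot\ell\le-\sigma/10$ until $R$ reaches $\sigma$. If it has not done so after a time $O(\sigma^{-2})$, then $u^2/R\le e^\ell\le1/(2K)$ from that time on, and so $\dot R\le-\beta R^4/125$. In all cases $R\le\sigma$ at some time $O(\sigma^{-3})$. By Step 2, $R\le2\sigma$ afterwards.

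From then on, $u^2\ge4\sigma$ implies $\frac d{dt}u^2\le-vu^2\le-u^4/5$. After a further time $O(1/\sigma)$ we thus have $|x|^2\le6\sigma$ permanently. This proves the second bound. ∎

The next lemma shows that an exponentially small input prevents this convergence. It is stated in discrete time and allows a slight extra contraction $\theta_n$.

**Lemma 2.** *Let $s_n\in(0,c_0]$ be nonincreasing. Suppose that, for $0\le n<n^*$,*
$$x_{n+1}=\theta_n[x_n+b_nF(x_n,1)]+b_n\delta_n\mathbf e,$$
$$0<b_n\le\tfrac16,\qquad 1-\beta b_ns_n^3\le\theta_n\le1,\qquad e^{-c_0/s_n}\le\delta_n\le1 .$$
*If $R_0\ge s_0$ and $0\le u_0\le3$, then $R_n\ge s_n/2$ for $0\le n\le n^*$.*

**Proof.** *Step 1: $0\le u_n\le3(1+|\zeta_n|)$.* Nonnegativity follows from $m-v\ge-3$. For the upper bound, note that
$$|\zeta_{n+1}|\ge(1-2\beta b_n)|\zeta_n|. \tag{5}$$
If $u_n\ge2(1+|\zeta_n|)$, then $v_n\ge4/5$, $m_n\le1/5$ and $\delta_n\le u_n/2$, so $u_{n+1}\le(1-b_n/10)u_n$. Otherwise $u_{n+1}\le\frac76u_n+\frac16\le\frac52(1+|\zeta_n|)$. In both cases (5) carries the bound from $n$ to $n+1$.

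*Step 2: localization.* Suppose that $R_{n'}<s_{n'}/2$ for some $n'\le n^*$. Let $k<n'$ be the last index with $R_k\ge s_k$, and put $s=s_k$. Let $l\in(k,n']$ be the first index after $k$ with $R_l<s/2$. By (5), $R_{k+1}\ge0.9s$, so
$$\log R_l-\log R_{k+1}<-\tfrac12. \tag{6}$$

For $k<n<l$ we have $s/2\le R_n<s_n\le s$. Step 1 gives $u_n\le3.03$ for $k<n\le l$. Hence, for $k<n<l$,
$$s/25\le r_n\le s,\qquad \theta_n\ge1-\beta b_ns^3,\qquad \delta_n\ge\delta:=e^{-2c_0/s}.$$
Also,
$$\zeta_{n+1}/\zeta_n=\theta_n\big[1+\beta b_nr_n^2(Kv_n-r_n)+\sqrt{-1}\,b_nr_n^2\big]. \tag{7}$$
So the angle increment $\varphi_{n+1}-\varphi_n$ lies in $[b_nr_n^2/2,\,2b_nr_n^2]\subset[b_ns^2/1250,\,2b_ns^2]$.

Call $\sum_{n\in I}b_n$ the *duration* of an index interval $I$. Cut $\{k+1,\dots,l-1\}$ into consecutive *full* intervals, of duration between $10^4s^{-2}$ and $2\cdot10^4s^{-2}$, and a remainder of duration less than $10^4s^{-2}$.

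*Step 3: every full interval contains a burst.* Over a full interval the angle advances by at least $8>2\pi$. So there is a subinterval $I$ on which $\varphi_n$ stays within $\pi/8$ of a multiple of $\pi$ and advances by at least $\pi/4-s^2/3\ge2/3$. The duration of $I$ is at least $1/(3s^2)$.

On $I$ we have $m_n\ge(\sqrt2-1)s/25$. Therefore $\theta_n[1+b_n(m_n-v_n)]\ge1+b_n(s/100-v_n)$, and
$$u_{n+1}+\delta\ge(u_n+\delta)\big[1+b_n(s/100-v_n)\big].$$
We take logarithms and use
$$\log(1+p-q)\ge p/2-2q\qquad(0\le p\le1,\ 0\le q\le\tfrac12). \tag{8}$$
Since $\delta\le u_n+\delta\le5$, summing over $I$ gives
$$\log5+\frac{2c_0}s\ge\frac1{600s}-2\sum_{n\in I}b_nv_n .$$
As $\log5\le2c_0/s$, it follows that $\sum_{n\in I}b_nv_n\ge1/(2000s)$.

*Step 4: the bursts outweigh the decay.* By (7) and (8), for $k<n<l$,
$$\log R_{n+1}-\log R_n\ge\beta b_n\big(Ks^2v_n/625-8s^3\big).$$
The sum of the right side over a full interval is at least
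$$\beta s\Big(\frac K{1.25\cdot10^6}-1.6\cdot10^5\Big)>0.$$
Its sum over the remainder is at least $-8\cdot10^4\beta s>-1/2$. This contradicts (6). ∎

## 5. Main results

### 5.1. Upper bounds

**D3** Let $\varepsilon_N=1/2$ and, for $i=N,\dots,1$,
$$\tau_i=1+T(2L/\varepsilon_i)^\nu,\qquad \varepsilon_{i-1}=\frac{\varepsilon_i}{16}\,e^{-2L^2\tau_i}.$$

**D4** Let $Z_n=\max(1/\varepsilon_0,\|z_0\|,\dots,\|z_n\|)$.

The next lemma shows that the running maximum stops growing once the step sizes are separated by the factor $\varepsilon_0$.

**Lemma 3.** *Assume Q1–Q4 and let $p\in(0,1)$. Suppose that $a_{i+1}(n)\le\varepsilon_0a_i(n)$ for all $i<N$ and $n\ge n_0$, and that*
$$\sum_{n\ge n_0}a_1(n)^2\le\frac{p\,\varepsilon_0^2}{8NL^2},\qquad \sum_{n=n_0}^{n_1-1}a_N(n)\ge\tau_1+\dots+\tau_N .$$
*Then, with probability at least $1-p$, we have $\|z_n\|\le Z_n/2$ and $Z_n=Z_{n_1}$ for all $n\ge n_1$.*

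**Proof.** The martingale $S^i_n=\sum_{j=n_0}^{n-1}a_i(j)M^i_{j+1}/Z_j$ has second moment at most $2L^2\sum_{j\ge n_0}a_1(j)^2$. By Doob's inequality, with probability at least $1-p$ we have $|S^i_n|\le\varepsilon_0/2$ for all $i$ and $n$. We work on this event. Since $Z_j$ is nondecreasing, summation by parts gives, for $n_0\le k<l$,
$$\Big|\sum_{j=k}^{l-1}a_i(j)M^i_{j+1}\Big|=\Big|Z_k(S^i_l-S^i_k)+\sum_{j=k+1}^{l-1}(Z_j-Z_{j-1})(S^i_l-S^i_j)\Big|\le\varepsilon_0Z_l. \tag{9}$$

For $n\ge n_0$ put $t(n)=\sum_{j=n_0}^{n-1}a_N(j)$. We prove by induction on $i$ that
$$\|z_n-\Pi_iz_n\|\le\varepsilon_iZ_n\quad\text{whenever }t(n)\ge\tau_1+\dots+\tau_i. \tag{10}$$
The case $i=0$ is trivial.

Fix $i\ge1$ and such an $n$, and write $Z=Z_n$. Let $k$ be the largest index with $\sum_{j=k}^{n-1}a_i(j)\ge\tau_i-1$. This sum is at most $\tau_i$. Since $a_i\ge a_N$ from $n_0$ on, we have $k\ge n_0$ and $t(k)\ge t(n)-\tau_i$. So the induction hypothesis applies at every $j\in[k,n]$.

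For these $j$, the drifts have norm at most $2LZ$. With (9), this gives
$$\|z_j^{>i}-z_n^{>i}\|\le3L\tau_i\varepsilon_0Z.$$
Let $f$ be the vector field of the $i$th limiting ODE with input $z_n^{>i}$. It is $L^2$-Lipschitz, $|f(z^i_j)|\le L^2Z$, and
$$|h^i(z_j)-f(z^i_j)|\le L+L\varepsilon_{i-1}Z+3L^3\tau_i\varepsilon_0Z\le5L^3\tau_i\varepsilon_{i-1}Z .$$

Let $\bar x(\cdot)$ be the piecewise constant interpolation of $z^i_k,\dots,z^i_n$ with time steps $a_i(j)\le\varepsilon_0$, starting at time $0$. By the last display and (9),
$$\Big|\bar x(t)-\bar x(0)-\int_0^tf(\bar x(t'))\,dt'\Big|\le7L^3\tau_i^2\varepsilon_{i-1}Z .$$
Compare $\bar x$ with the solution of $\dot x=f(x)$ from $z^i_k$. Gronwall's inequality and Q4 give
$$|z^i_n-\lambda_i(z_n^{>i})|\le\frac{\varepsilon_i}{2L}Z+7L^3\tau_i^2e^{L^2\tau_i}\varepsilon_{i-1}Z .$$
Using $(L^2\tau_i)^2\le e^{L^2\tau_i}$, we conclude that
$$\|z_n-\Pi_iz_n\|\le\varepsilon_{i-1}Z+L|z^i_n-\lambda_i(z^{>i}_n)|\le\Big(\frac{\varepsilon_i}2+8e^{2L^2\tau_i}\varepsilon_{i-1}\Big)Z=\varepsilon_iZ .$$

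This proves (10). For $i=N$ it says that $\|z_n\|\le Z_n/2$ for $n\ge n_1$, which forces $Z_n=Z_{n-1}$. ∎

**Theorem 4.** *Under Q1–Q4, the following hold.*

(i) *There is $C=C(L,\nu)$ with this property. If $\sum a_1(n)^2<\infty$, $\sum a_N(n)=\infty$, and $a_i(n)/a_{i+1}(n)\ge\exp_N(CT)$ for all $i<N$ and all large $n$, then $\sup_n\|z_n\|<\infty$ almost surely.*

(ii) *Let the step sizes be (2), and let $\|z_0\|\le1$ and $p\in(0,1)$. With probability at least $1-p$,*
$$\sup_n\|z_n\|\le\exp_{N+1}(C'T),$$
*where $C'$ depends only on $L,\nu,p,N$ and the exponents $\alpha_i$.*

**Proof.** By D3, $1/\varepsilon_{i-1}\le\exp(AT\varepsilon_i^{-\nu})$ for some $A=A(L,\nu)\ge1$. The numbers $W_i=2\nu AT\varepsilon_i^{-\nu}$ therefore satisfy $W_{i-1}\le W_ie^{W_i/2}\le e^{W_i}$. Hence
$$1/\varepsilon_0\le W_0\le\exp_N(W_N)=\exp_N(CT). \tag{11}$$

(i) By (11), for each $p>0$ Lemma 3 applies with suitable finite $n_0$ and $n_1$.

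(ii) Apply Lemma 3 with $p/2$ in place of $p$. By D3, $\sum_i\tau_i\le\log(1/\varepsilon_0)$. So under (2) we may take $n_1\le\varepsilon_0^{-A'}$, with $A'$ independent of $T$.

By Q1 and Q2, $\mathbf E[1+\|z_{n+1}\|]\le3NL\,\mathbf E[1+\|z_n\|]$. Markov's inequality then gives $\max_{n\le n_1}\|z_n\|\le8(3NL)^{n_1}/p$ with probability at least $1-p/2$. On the intersection of the two events, $\log\sup_n\|z_n\|\le\varepsilon_0^{-A''}$, with $A''$ independent of $T$. Now use (11) and (3). ∎

**Remark.** Suppose that all the limiting ODEs converge exponentially, so that Q4 holds with $T\log(e/\varepsilon)$ in place of $T\varepsilon^{-\nu}$. With the same change in D3, the proof of Lemma 3 is unaffected, and (11) becomes $1/\varepsilon_0\le\exp((CT)^N)$. The number of exponentials then does not grow with $N$.

### 5.2. Lower bounds

Fix $N\ge2$ and a small $\eta>0$.

**D5** Let $z^i\in\mathbf R^3$ for $i<N$, and let $z^N=(x^N,w)\in\mathbf R^3\times\mathbf R$. Put $x^1=z^1+w\mathbf e$, put $x^i=z^i$ for $1<i<N$, and let
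$$\omega^i=\frac{|x^i|^2}{w^2+|x^i|^2}\quad(\text{with }0/0=0),\qquad \gamma=\eta^3(\omega^N-\eta).$$

**D6** The scheme $\mathcal S(N,\eta)$ is (1) with zero noise and
$$\begin{aligned}6h^1&=F(x^1,w),\\ 6h^i&=F(x^i,w)+w\,\omega^{i-1}\mathbf e\qquad(1<i<N),\\ 6h^N&=\big(F(x^N,w)+w\,\omega^{N-1}\mathbf e+\gamma x^N,\ \ \gamma w\big).\end{aligned}$$

No coefficient depends on $i$ or $N$. We first check the assumptions.

**Lemma 5.** *There are absolute constants $L_0$ and $C_2$ such that, for $\eta$ below an absolute constant, $\mathcal S(N,\eta)$ satisfies Q1–Q4 with $L=L_0$, $\nu=6$ and $T=C_2\eta^{-4}$.*

**Proof.** Each term in D6 depends on a single pair $(x^j,w)$. It is homogeneous of degree one in that pair, with derivative bounded off the origin by an absolute constant. So Q1 holds with $h_\infty=h$, and Q2 is trivial.

For $i<N$ we find successively that the $i$th limiting ODE is $6\dot x^i=F(x^i,w)$, because $x^{i-1}=0$ removes the coupling term. By Lemma 1, its equilibrium is $x^i=0$, and Q3 and Q4 hold at this level with absolute constants. Here $\Pi_iz=(-w\mathbf e,0,\dots,0,z^{>i})$, which is $1$-Lipschitz.

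After speeding up time by $6$, the last limiting ODE is
$$\dot x=F(x,w)+\gamma x,\qquad\dot w=\gamma w.$$
Consider a nonzero solution and write $(x,w)=G(t)(\xi(t),w_0)$, where $G(t)=\exp\int_0^t\gamma$. By homogeneity, $\dot\xi=F(\xi,w_0)$. Let $t_1\in[0,\infty]$ be the first time at which $|\xi|\le|w_0|$.

By Lemma 1, there is an absolute $t_0$ such that $|w_0|\le|\xi(t)|\le4\cdot2^{-t/t_0}|\xi(0)|$ for $t<t_1$. Since $G(t)\le e^{\eta^3t}$, for small $\eta$ the solution decays at an absolute exponential rate up to time $t_1$.

For $t\ge t_1$, Lemma 1 gives $|\xi(t)|\le2|w_0|$ and $\omega^N\le C_1^2(1+t-t_1)^{-1/3}$. Thus $\omega^N\le\eta/2$ once $t-t_1\ge(2C_1^2/\eta)^3$, and
$$\log G(t)-\log G(t_1)\le8C_1^6-\eta^4(t-t_1)/2 .$$

Together these show that $|(x,w)(t)|\le Ce^{-\eta^4t/2}|(x,w)(0)|$ with $C$ absolute. This gives Q3 and Q4 at level $N$. ∎

The next lemma shows that $w$ nevertheless keeps growing for a very long time. Put $E_j=\exp_j(10^{-6}/\eta)$.

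**Lemma 6.** *For each $B\ge1$ there is $\eta_0(B)>0$, independent of $N$, such that the following holds for $\eta\le\eta_0(B)$. Let $X_n\ge3$ be nondecreasing, and suppose that*
$$a_N(n)\le B\,a_i(n)/\log^3X_n\qquad\text{for all }i<N\text{ and }n\ge0. \tag{12}$$
*Let $w_0=\frac12$ and $x^i_0=(\frac12,0)$ for $i\ge2$. Then the inequality*
$$w_{n+1}\ge\big(1+\eta^4a_N(n)/6\big)w_n \tag{13}$$
*holds in the following cases:*

(i) *for all $n$ with $X_n\le E_N$, if $x^1_0=(\frac12,0)$ and $a_N(k)\ge a_1(k)/X_k$ for all $k$;*

(ii) *for all $n$ with $X_n\le E_{N-1}$, if $x^1_0=(0,\frac12)$ and $X_k=k+3$ for all $k$.*

**Proof.** Put $b_i=a_i/6$, $y^i_n=x^i_n/w_n$ and $\theta_n=w_n/w_{n+1}=1/(1+b_N(n)\gamma_n)$. By homogeneity,
$$\begin{aligned}y^1_{n+1}&=\theta_n[y^1_n+b_1(n)F(y^1_n,1)]+(1-\theta_n)\mathbf e,\\ y^i_{n+1}&=\theta_n[y^i_n+b_i(n)F(y^i_n,1)]+b_i(n)\theta_n\omega^{i-1}_n\mathbf e\qquad(1<i<N),\\ y^N_{n+1}&=y^N_n+\theta_nb_N(n)\,[F(y^N_n,1)+\omega^{N-1}_n\mathbf e].\end{aligned}\tag{14}$$

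Let $g(X)=c_0^{-1}\log(8X)$. Define $s^0_n=\eta^4/X_n$ and $1/s^i_n=g(1/s^{i-1}_n)$. For $i\ge1$, the sequence $s^i_n$ is nonincreasing in $n$, lies in $(0,c_0]$, and satisfies
$$e^{-c_0/s^i_n}=s^{i-1}_n/8. \tag{15}$$
We need two further properties, both for small $\eta$.

First, $s^1_n\ge s^0_n$. Since $g$ is increasing, it follows that
$$1/s^i_n\le1/s^1_n\le c_0^{-1}\log(8e/\eta^4)\log X_n\qquad(i\ge1).$$
As $\eta^3\log^3(8e/\eta^4)\to0$ when $\eta\to0$, condition (12) gives
$$\eta^3b_N(n)\le\beta\,b_j(n)(s^i_n)^3\qquad(j<N,\ i\ge1). \tag{16}$$

Second, for every $j\ge1$,
$$X_n\le E_j\quad\Longrightarrow\quad s^j_n\ge8\eta. \tag{17}$$
Indeed, $1/s^0_n\le E_j^2$, because $\eta^{-4}\le E_1$. Also $g(E_k^2)\le3\cdot10^4E_{k-1}\le E_{k-1}^2$ for all $k\ge1$. After $j$ applications of $g$ we obtain $1/s^j_n\le3\cdot10^4E_0\le1/(8\eta)$.

(i) It suffices to show that $\gamma_n\ge\eta^4$ whenever $X_n\le E_N$. We use induction on $n$. Suppose that $\gamma_k\ge\eta^4$ for all $k<n$. For these $k$,
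$$\eta^4b_N(k)/2\le1-\theta_k\le\eta^3b_N(k),\qquad\theta_k\ge\tfrac12 .$$
By (16), the condition on $\theta_k$ in Lemma 2 holds for each block $i<N$.

In the first line of (14), the input $(1-\theta_k)/b_1(k)$ lies in $[s^0_k/2,\,1]$. By (15), Lemma 2 applies with the sequence $s^1_k$. It gives $|y^1_k|^2\ge s^1_k/2$, and hence $\omega^1_k\ge s^1_k/4$, for $k\le n$.

The input to block $2$ therefore lies in $[s^1_k/8,\,1]$. By (15), Lemma 2 applies to this block with the sequence $s^2_k$, and so on down the chain. For block $N$ we apply it with step $\theta_kb_N(k)$ and contraction factor $1$. We arrive at $\omega^N_n\ge s^N_n/4$. By (17), $\omega^N_n\ge2\eta$, so $\gamma_n\ge\eta^4$.

(ii) We use the same induction but treat block $1$ directly. Now $y^1_k=(0,u_k)$ with $u_0=1$. For $k<n$, (14) gives $1\ge u_{k+1}\ge u_k(1-u_k^2/6)$, and so $u_{k+1}^{-2}\le u_k^{-2}+\frac12$. Thus $\omega^1_k\ge1/(2+k/2)\ge1/X_k$, and the input to block $2$ is at least $s^0_k/8$.

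Apply Lemma 2 to blocks $i=2,\dots,N$ with the sequences $s^{i-1}_k$. Then (17) with $j=N-1$ gives $\gamma_n\ge\eta^4$. ∎

**Theorem 7.** *There are absolute constants $L_0$ and $c>0$ with the following property. For $N\ge2$ and large $T$, the scheme $\mathcal S(N,\eta)$ with $\eta=(C_2/T)^{1/4}$ satisfies Q1–Q4 with constants $L_0$, $T$ and $\nu=6$. Each statement below holds for an initial point with $\|z_0\|\le1$.*

(i) *Let the step sizes be (2), and let $0<\Delta\le\min(1-\alpha_N,\ \alpha_N-\alpha_{N-1})$. If $T\ge T_0(\Delta)$, then $z_n\to0$, but*
$$\sup_n\|z_n\|\ge\exp_{N+1}(cT^{1/4}).$$

(ii) *Let $\sum a_1(n)=\infty$ and $a_{i+1}(n)=\kappa a_i(n)$ for all $i<N$ and $n$. If $T\ge T_0(N)$ and*
$$1\le1/\kappa\le\exp_N(cT^{1/4}),$$
*then $\|z_n\|\to\infty$.*

(iii) *Let the step sizes be arbitrary subject to $a_N(n)\le B\,a_i(n)/\log^3(n+3)$ for all $i<N$ and $n$. If $T\ge T_0(B)$, then the coordinate $w_n$ increases strictly from $w_0=\frac12$ during the first $\exp_{N-1}(cT^{1/4})$ iterations.*

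**Proof.** Lemma 5 gives Q1–Q4. Define $c$ by $cT^{1/4}=E_0/2$. By (3),
$$\exp_{N-1}(cT^{1/4})\le\sqrt{E_{N-1}}. \tag{18}$$

(i) Apply Lemma 6(i) with $X_n=n+3$ and $B=\sup_n(n+1)^{-\Delta}\log^3(n+3)$. Then (13) holds for at least $E_N/2$ initial steps, each with $a_N(n)\ge E_N^{\Delta-1}$. Hence
$$\sup_n\log(2w_n)\ge\frac{\eta^4}{24}\,e^{\Delta E_{N-1}} .$$
Since $E_{N-1}\ge E_1$, the right side exceeds $1+\exp\sqrt{E_{N-1}}$ once $\eta$ is small in terms of $\Delta$ alone. The lower bound follows from (18).

For convergence, let $\chi>0$ and $k\ge0$. The sequence $(\chi z_{k+n})_{n\ge0}$ is a trajectory of the same scheme with shifted step sizes. There is no noise, so the conclusion of Lemma 3 holds surely, and
$$\chi\limsup_n\|z_n\|\le\tfrac12\max\Big(1/\varepsilon_0,\ \chi\sup_{n\ge k}\|z_n\|\Big)<\infty .$$
Letting $\chi\to\infty$ and then $k\to\infty$ gives $\limsup\|z_n\|\le\frac12\limsup\|z_n\|$. So $z_n\to0$.

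(ii) Apply Lemma 6(i) with the constant sequence $X_n=3\kappa^{1-N}$ and
$$B=\sup_{0<q\le1}q\log^3(3q^{1-N})<\infty.$$
By (18), $\log X_n\le\log3+(N-1)\sqrt{E_{N-1}}\le E_{N-1}$ for large $T$. So (13) holds for every $n$, and $w_n\to\infty$.

(iii) This follows from Lemma 6(ii) and (18). ∎

**Remark.** In (i), $T_0$ does not depend on $N$. For example, take $\alpha_N=0.9$ and all other exponents in $(0.5,0.8]$. Then one fixed pair $(L,T)$ gives, for every $N\ge2$, a scheme that starts in the unit ball, converges to the origin, and reaches norm $\exp_{N+1}(1)$ on the way. Part (iii) shows that making the slowest steps smaller cannot remove the tower from the length of the transient.

## 6. An application to projected schemes

The usual alternative to a stability proof is projection onto a ball, with the risk that the ball misses the solution. If the ball contains the solution well inside, one may hope that the projection soon becomes inactive. The example rules this out even for a ball centered at the solution.

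Consider the scheme in which each update (1) is followed by the radial projection $z\mapsto z\min(1,\varrho/\|z\|)$.

**Proposition 8.** *In the setting of Theorem 7(i), let $1\le\varrho<\exp_{N+1}(cT^{1/4})$. Then the projection changes the iterate at some iteration $n\ge\exp_N(cT^{1/4})/L_0$.*

**Proof.** Let $z_n$ be the unprojected iterates. By homogeneity, the projected iterates are $\chi_nz_n$, where
$$\chi_n=\min\Big(1,\ \varrho\big/\max_{k\le n}\|z_k\|\Big).$$
Let $n$ be the first index at which $\|z_n\|$ attains its supremum. It exists because $z_n\to0$. Since $\|z_n\|>\varrho$, we have $\chi_n<\chi_{n-1}$, so the projection acts at iteration $n$. Finally,
$$\exp_{N+1}(cT^{1/4})\le\|z_n\|\le(1+L_0)^n\le e^{L_0n}. \qquad ∎$$

## 7. Conclusions

Checking the limiting ODEs one timescale at a time proves stability, but with polynomial rates it costs one exponential per timescale. Theorems 4 and 7 show that no better proof can avoid this cost. In the two timescale setting of Lakshminarayanan and Bhatnagar (2017), under Q1–Q4 and (2), the best general bound on the iterates is triply exponential in a power of $T$. Their requirement that the step-size ratio tend to zero can be relaxed to a small constant ratio, but in the worst case that constant is doubly exponentially small.

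The heights of the towers are exact. The power of $T$ at the top is located only between $1/4$ and $1$. The example is a worst-case construction with large absolute constants, and we make no claim that a particular learning algorithm behaves like it.

## References

Baer, S. M., Erneux, T., & Rinzel, J. (1989). The slow passage through a Hopf bifurcation: Delay, memory effects, and resonance. *SIAM Journal on Applied Mathematics, 49*(1), 55–71.

Berglund, N., & Gentz, B. (2006). *Noise-induced phenomena in slow-fast dynamical systems*. Springer.

Borkar, V. S., & Meyn, S. P. (2000). The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization, 38*(2), 447–469.

Deb, R., & Bhatnagar, S. (2021). Multi timescale stochastic approximation: Stability and convergence. arXiv:2112.03515.

Doan, T. T. (2023). Nonlinear two-time-scale stochastic approximation: Convergence and finite-time performance. *IEEE Transactions on Automatic Control, 68*(8), 4695–4705.

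Han, Y., Li, X., & Zhang, Z. (2024). Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation. arXiv:2401.03893.

Haque, S. U., Khodadadian, S., & Maguluri, S. T. (2024). Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.

Lakshminarayanan, C., & Bhatnagar, S. (2017). A stability criterion for two timescale stochastic approximation schemes. *Automatica, 79*, 108–114.

Mahadevan, V., Chen, C., Liu, S. D., & Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

Sarkar, D., & Aggarwal, V. (2026a). Nonlinear two-time-scale stochastic approximation: A sharp phase transition and how to beat it. arXiv:2606.14488.

Sarkar, D., & Aggarwal, V. (2026b). Non-expansive two-time-scale stochastic approximation: A fixed-schedule one-quarter barrier and bias-corrected acceleration. arXiv:2607.13414.

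Sussmann, H. J., & Kokotović, P. V. (1991). The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Transactions on Automatic Control, 36*(4), 424–440.

Teel, A. R., & Hespanha, J. (2004). Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials. *IEEE Transactions on Automatic Control, 49*(8), 1407–1410.
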